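# Aliasing and Identifiability Thresholds for Wavelet-Based Estimation of ARMA Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Generalized Method of Wavelet Moments and its robust version fit a time series model by matching Haar wavelet variances at dyadic scales. We ask how large an ARMA($p,q$) model these variances can determine, and find three thresholds that no number of scales can move. The model is locally identified almost everywhere if and only if $q\le p+3$. For $p\ge1$, it is globally identified almost everywhere if and only if $q\le p+1$, and then at most two more scales than parameters are needed. The spectral density is a Lipschitz function of the wavelet variances on all compact parameter sets if and only if $p+q\le3$. Explicit pairs of models with the same wavelet variance at every scale disprove two conjectures of Guerrier and Molinari, and an AR(4) model fitted to white noise converges at rate $N^{-1/6}$. We also characterize the sets of scales that remove the ambiguity.

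**Keywords and phrases:** Generalized Method of Wavelet Moments, Allan Variance, Identifiability, Rational Spectral Densities.

## 1. Introduction

The Generalized Method of Wavelet Moments (GMWM) of Guerrier et al. (2013) estimates a time series model by matching its Wavelet Variance (WV) to an empirical one. Guerrier and Molinari (2016a) obtain a robust version, the RGMWM, by using an M-estimator of the WV. They argue that a few scales adequately summarize the spectral density, and they apply the method to ARMA and state-space models. The limit on model size that they point out is that there must be at least as many scales as parameters.

Their consistency result requires the WV to identify the model, which is their Condition (C3). This condition is proved for some small latent models and conjectured for larger ones in Guerrier and Molinari (2016b). It is still a hypothesis in the general theory of Guerrier et al. (2022). Related work is reviewed in Appendix A.

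This paper asks whether the order of an ARMA model remains limited when arbitrarily many scales are available. It does, because the Haar WV records the variance of a sum of $n$ consecutive observations only for $n=1,2,4,8,\ldots$ The value $n=3$ is never seen. Moreover, an autoregressive root $\lambda$ enters through $\lambda^n$, whose sign is visible only at $n=1$.

These two facts lead to the counterexamples. The harder part is to show that, below the resulting thresholds, almost every model is identified by nearly the minimal number of scales. The classification covers all orders for three of the four notions of identifiability that we consider. For the fourth, identifiability at every parameter value, three orders remain undecided: AR(4), AR(5) and AR(6).

Section 2 states the thresholds and their consequences for estimation. Section 3 applies them to the models of Guerrier and Molinari (2016a) and to the choice of scales, and Section 4 concludes.

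## 2. Identifiability of ARMA Models through the WV

We write functions of the frequency $\omega$ in the variable $x=\cos\omega$. Let $T_n(x)=\cos n\omega$ and

$$\langle g\rangle=\frac1\pi\int_0^\pi g(\cos\omega)\,d\omega,\qquad \hat g(n)=\langle T_ng\rangle .$$

Spectral densities $f$ are normalized so that $\hat f(n)$ is the autocovariance at lag $n$.

Let $\Theta_{p,q}\subset\mathbb R^d$, with $d=p+q+1$, be the set of causal and invertible ARMA($p,q$) parameters $\theta=(\phi,\vartheta,\sigma^2)$. By the Fejér–Riesz theorem, their spectral densities $f_\theta$ form the class

$$\mathcal F_{p,q}=\{M/P:\ \deg M\le q,\ \deg P\le p,\ M>0\text{ and }P>0\text{ on }[-1,1]\}.$$

This class includes all lower orders. We only ask to recover $f_\theta$, so cancellation of common factors does not count as a failure of identifiability.

The variances of a sum of $n$ consecutive observations, and of the difference of two adjacent such sums, are

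$$V_n(f)=\Big\langle \frac{1-T_n}{1-x}f\Big\rangle,\qquad A_n(f)=4V_n(f)-V_{2n}(f)=\langle H_nf\rangle,$$

where $H_n=2(1-T_n)^2/(1-x)$ is a polynomial of degree $2n-1$. The Haar WV at level $j$ is $\nu_j^2=4^{-j}A_{2^{j-1}}$, and we set $\nu(f)=[\nu_j^2(f)]_{j=1,\ldots,J}$. These formulas are linear in $f$, and we also apply them to signed and complex functions.

For a compact set $K\subset\Theta_{p,q}$ and a positive definite matrix $\Omega$, the estimator is

$$\hat\theta=\operatorname*{argmin}_{\theta\in K}\ (\hat\nu-\nu(f_\theta))^T\Omega\,(\hat\nu-\nu(f_\theta)).$$

The GMWM and the RGMWM differ only in $\hat\nu$, so they have the same identifiability problem.

Two distinct spectral densities are *$J$-aliases* if their first $J$ wavelet variances agree, and *aliases* if all of them agree. For a given $J$ we consider the following conditions.

- **(I1)** The Jacobian of $\theta\mapsto\nu(f_\theta)$ has rank $d$ for almost every $\theta$.
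- **(I2)** For almost every $\theta$, the density $f_\theta$ has no $J$-alias in $\mathcal F_{p,q}$.
- **(I3)** No element of $\mathcal F_{p,q}$ has a $J$-alias in $\mathcal F_{p,q}$.
- **(I4)** For every compact $K\subset\Theta_{p,q}$ there is a constant $C_K$ such that $\|f_\theta-f_{\theta'}\|_\infty\le C_K\|\nu(f_\theta)-\nu(f_{\theta'})\|$ for all $\theta,\theta'\in K$.

Conditions (I1) and (I2) give the usual asymptotic theory at typical parameter values. Condition (I3) is Condition (C3) of Guerrier and Molinari (2016a), stated for spectral densities. Condition (I4) strengthens it so that the accuracy of $\hat\nu$ passes to the fitted spectrum.

The starting point is a description of what the WV cannot see.

**Lemma 2.1.** *A rational function $\Delta$ without poles in $[-1,1]$ satisfies $\nu_j^2(\Delta)=0$ for all $j$ if and only if $\Delta=(1-x)h$, where $h$ has no pole in $[-1,1]$ and $\hat h(n)=0$ for $n=0,1,2,4,8,\ldots$*

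We call such a function *null*. Two examples are

$$U=(1-x)T_3\qquad\text{and}\qquad(1-x)h\ \text{ with }h\text{ odd and }\hat h(1)=0 .$$

They produce the first and the second threshold respectively.

**Proposition 2.1.** *Condition (I1) holds if and only if $J\ge p+q+1$ and $q\le p+3$. If $q\ge p+4$, every element of $\mathcal F_{p,q}$ has aliases in $\mathcal F_{p,q}$ arbitrarily close to it.*

**Proposition 2.2.** *Let $p\ge1$.*

*(a) If $1\le q\le p+1$, Condition (I2) holds for every $J\ge p+q+2$. If $q=0$, it holds for every $J\ge p+3$.*

*(b) If $q\ge p+2$, there is a nonempty open set of parameters $\theta$ for which $f_\theta$ has an alias in $\mathcal F_{p,q}$.*

Part (a) exceeds the number of parameters by one scale, or by two for pure autoregressions. For pure moving averages $\nu$ is linear in the autocovariances, so all four conditions hold exactly when $q\le3$ and $J\ge q+1$.

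When $p\ge1$ and $q$ equals $p+2$ or $p+3$, checking the rank of the Jacobian does not reveal the problem. The alias is a separate model in which an autoregressive root has changed sign. For example, the autocovariance sequences

$$1,\ -\tfrac12,\ \tfrac14,\ -\tfrac18,\ \tfrac1{16},\ -\tfrac1{32},\ldots\qquad\text{and}\qquad1,\ -\tfrac12,\ \tfrac7{36},\ -\tfrac1{72},\ -\tfrac1{144},\ -\tfrac1{288},\ldots\tag{2.1}$$

have the same WV at every scale. The first is an AR(1) with coefficient $-1/2$. The second is an ARMA(1,3) with autoregressive coefficient $+1/2$.

If no exceptional parameters are allowed, the threshold depends on $p+q$ rather than on $q-p$.

**Proposition 2.3.** *Condition (I4) holds for some $J$ if and only if $p+q\le3$. More precisely:*

*(a) If $p+q\le3$, there is a finite $J_0$ such that (I3) and (I4) hold for all $J\ge J_0$.*

*(b) If $p+q\ge4$ and $q\ge1$, or if $p\ge7$, then $\mathcal F_{p,q}$ contains a pair of aliases.*

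*(c) If $q=0$ and $p\ge4$, then (I4) fails for every $J$.*

Thus the whole WV sequence can stably determine an ARMA model with four parameters, but not one with five. Our proof does not give a numerical value for $J_0$.

We now turn to estimation from a sample of size $N$, with $J$ and $\Omega$ fixed. Asymptotic normality of $\hat\nu$ is known for the standard estimator (Percival, 1995) and for the robust one (Guerrier et al., 2022).

**Corollary 2.1.** *Let $\theta_0$ be interior to $K$, and assume that $\sqrt N(\hat\nu-\nu(f_{\theta_0}))$ converges in law to a nondegenerate centered normal vector.*

*(a) For the orders and scales of Proposition 2.2(a), and for almost every $\theta_0$, the estimator $\hat\theta$ is consistent and asymptotically normal at rate $N^{-1/2}$.*

*(b) If $p+q\le3$ and $J\ge J_0$, then $\|f_{\hat\theta}-f_{\theta_0}\|_\infty=O_p(N^{-1/2})$ for every $\theta_0$.*

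*(c) Suppose that an AR(4) model is fitted to white noise of unit variance, that $J\ge5$, and that $K$ is a sufficiently small neighborhood of $\theta_0$. Then, for a nondegenerate centered normal variable $Y$,*

$$N^{1/6}(\hat\phi_1,\hat\phi_2,\hat\phi_3,\hat\phi_4)\xrightarrow{\ \mathcal D\ }Y^{1/3}\,(0,-1,2,-1).$$

*(d) For Gaussian data and the standard estimator $\hat\nu$, no sequence of functions of $\hat\nu$ estimates the spectral density consistently at both members of a pair of aliases.*

In the setting of part (c), least squares converges at rate $N^{-1/2}$. The slow rate comes from using the WV. All proofs are given in Appendix B.

## 3. Applications

### 3.1. Application to the Models Used with the RGMWM

Guerrier and Molinari (2016a) simulate five time series models with $J=9$. Three of them, AR(1), AR(2) and ARMA(1,2), satisfy $p+q\le3$. The other two do not satisfy (I3) for any $J$. One is ARMA(3,1). The other is the sum of two AR(1) processes and a white noise, for which the parameter vectors

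$$[\rho_1\ \ \upsilon_1^2\ \ \rho_2\ \ \upsilon_2^2\ \ \sigma^2]=\big[\tfrac12\ \ \tfrac1{32}\ \ {-\tfrac12}\ \ \tfrac9{32}\ \ \tfrac34\big]\quad\text{and}\quad\big[\tfrac13\ \ \tfrac4{27}\ \ {-\tfrac13}\ \ \tfrac{16}{27}\ \ \tfrac13\big]\tag{3.1}$$

both give $\nu_1^2=2/3$ and $\nu_j^2=2^{-j}$ for all $j\ge2$. Here $\rho_i$ and $\upsilon_i^2$ are the autoregressive coefficients and innovation variances.

These failures are exceptional. Sums of this kind with distinct nonzero coefficients form an open subset of $\mathcal F_{2,2}$. By Proposition 2.2, six scales therefore identify each of the five models almost everywhere.

Conjecture 3.1 of Guerrier and Molinari (2016b) states that two spectral densities can share their WV only if their difference satisfies $\Phi(2\omega)=\Phi(\omega)/2$. The only bounded solution of this equation is zero, so (3.1) disproves the conjecture for latent models of the kind it was made for. Their Conjecture 3.2 implies that the WV Jacobian of a sum of AR(1) processes with distinct nonzero coefficients is nonsingular. Appendix B.4 gives a two-parameter family of sums of four such processes with constant WV, which disproves it as well. Both examples use negative coefficients, which the conjectures allow.

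### 3.2. Application to the Choice of Scales

Changing the wavelet does not remove the sign ambiguity. If an orthonormal wavelet filter has squared gain $W(x)$ at the first level, its squared gain at each level $j\ge2$ is $W(-x)$ times an even function. Hence $Wh$ is invisible at all these levels whenever $h$ is odd.

Changing the scales does remove it. For $k\ge0$, let $\mathcal S_k$ be the class of ARMA spectral densities $M/P$, of any order, with $\deg M\le\deg P+k$. The class $\mathcal S_1$ already contains all autoregressions and all sums of AR(1), MA(1) and white noise components.

**Proposition 3.1.** *Let $\mathcal N$ be a set of positive integers. The map $f\mapsto(A_n(f))_{n\in\mathcal N}$ is injective on $\mathcal S_k$ if and only if $\mathcal N$ contains every positive integer smaller than $k$ and meets every infinite arithmetic progression of positive integers. The set $\{2^j+j:j\ge0\}$ meets every such progression.*

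Block lengths $1,3,6,11,20,\ldots$ in place of $1,2,4,8,16,\ldots$ therefore identify every element of $\mathcal S_2$. The number of available scales is still of order $\log_2N$.

## 4. Conclusion

Counting scales and parameters does not decide whether the GMWM or RGMWM can estimate an ARMA model. For $p\ge1$ and $q\le p+1$ the count is nearly right at almost every parameter value. Beyond that range identifiability fails on open sets, and with five or more parameters stable identification fails somewhere in every ARMA class. A small shift of the scales restores identifiability for the models in $\mathcal S_2$. Whether the dyadic WV admits aliases within AR(4), AR(5) or AR(6) remains open.

## Appendix A: Short literature review

Greenhall (1998) showed that the continuous-time Allan variance does not determine the spectrum. His ambiguities are self-similar under frequency doubling, so they cannot occur between bounded spectral densities. Guerrier and Molinari (2016b) took this as evidence for identifiability, and proved it for some combinations of white noise, quantization noise, MA(1), drift and random walk components. Guerrier et al. (2022) give further supporting results. We know of no earlier classification by ARMA order.

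Ambiguity of autoregressive roots up to roots of unity is classical for subsampled and aggregated series (Palm and Nijman, 1984). Anderson et al. (2016) and Mlikota (2026) study identifiability in such settings. There the whole autocovariance function of the observed series is available, whereas the WV supplies one number per aggregation level.

A general point of a $d$-dimensional variety is determined by $d+1$ generic linear measurements (see Breiding et al., 2023). This does not apply to the fixed measurements considered here, as Proposition 2.2(b) shows. Our use of second derivatives modulo the tangent space is inspired by the study of secant varieties (Chiantini and Ciliberto, 2002). The simultaneous diagonalization step is Jennrich's argument (Harshman, 1970). The orthogonality argument for Proposition 2.3(a) is the one behind the Sturm–Hurwitz theorem. Slow rates caused by singular Jacobians are studied by Sargan (1983) and Rotnitzky et al. (2000). The fact that $2^j+j$ meets every residue class is a known competition problem.

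## Appendix B: Proofs

### B.1. Preliminaries and Proof of Lemma 2.1

If $\Delta=c+(1-x)h$ with $h$ continuous, the definitions give

$$V_n(\Delta)=cn+\hat h(0)-\hat h(n),\qquad A_n(\Delta)=2cn+3\hat h(0)-4\hat h(n)+\hat h(2n).\tag{B-1}$$

The functional $L_n=A_{4n}-3A_{2n}+2A_n$ therefore satisfies

$$L_n(\Delta)=\hat h(8n)-7\hat h(4n)+14\hat h(2n)-8\hat h(n).\tag{B-2}$$

*Proof of Lemma 2.1.* Sufficiency follows from (B-1). Conversely, if all wavelet variances vanish, then $V_{2n}=4V_n$ whenever $n$ is a power of two. Since $|V_n|\le n\|\Delta\|_\infty$, all these $V_n$ vanish. Write $\Delta=c+(1-x)h$ with $c=\Delta(1)$. As $\hat h(n)\to0$, equation (B-1) gives first $c=0$, then $\hat h(0)=0$, and then $\hat h(2^j)=0$ for all $j\ge0$. $\square$

We use four further facts.

First, each $\xi\in\mathbb C\setminus[-1,1]$ equals $(\lambda+\lambda^{-1})/2$ for a unique $\lambda$ with $0<|\lambda|<1$. With $w=(\lambda^{-1}-\lambda)/2$, so that $w^2=\xi^2-1$, the Poisson kernel gives

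$$\langle T_n/(\xi-x)\rangle=\lambda^n/w.\tag{B-3}$$

By partial fractions, if $h$ is rational, then $\hat h(n)$ is an exponential polynomial in $n$ once $n$ exceeds the degree of the polynomial part of $h$.

Second, let $a$ be a real polynomial with $a(0)=1$ and no zero in the closed unit disc, and let $C$ be the companion matrix of the corresponding autoregression. The state covariance solves $\Gamma=C\Gamma C^T+e_1e_1^T$. Hence, for any polynomial $Q$, the integral $\langle Q/|a(e^{i\omega})|^2\rangle$ is a polynomial in the coefficients of $Q$ and $a$, divided by the nonvanishing quantity $\det(\mathrm{Id}-C\otimes C)$. In particular, $\nu(f_\theta)$ is rational in $\theta$.

Third, with the normalization $P(0)=1$, spectral factorization is an analytic diffeomorphism between $\Theta_{p,q}$ and the open convex set of positive pairs $(M,P)$. We may therefore work in either set of coordinates.

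Fourth, if $g$ is a polynomial of degree at most three, then

$$\begin{pmatrix}A_1\\A_2\\A_4\\A_8\end{pmatrix}=2\begin{pmatrix}1&-1&0&0\\2&1&-2&-1\\4&5&2&-1\\8&13&10&7\end{pmatrix}\begin{pmatrix}\hat g(0)\\\hat g(1)\\\hat g(2)\\\hat g(3)\end{pmatrix}.\tag{B-4}$$

The leading principal minors of this matrix are $1,3,24,192$. Thus $\nu$ is injective on polynomials of degree at most $m$ whenever $m\le3$ and $J\ge m+1$.

### B.2. Proof of Proposition 2.1

Set $r=p-q$ and $s=\max(r,1)$. For a complex polynomial $D$ without zeros in $[-1,1]$, define

$$\mathcal R(D)=\{Q/D:\ \deg Q\le\deg D-r\}.$$

These are the rational functions with denominator dividing $D$ that are $O(x^{-r})$ at infinity. The space $\Pi=\mathcal R(1)$ consists of the polynomials of degree at most $-r$, and is zero if $r\ge1$. Let $E=\mathbb C^J/\nu(\Pi)$, and let $b(\xi)\in E$ be the class of $\nu((\xi-x)^{-s})$.

**Lemma B.1.** *Let $r\ge-3$. Fix positive integers $m_1,\ldots,m_k$ whose sum $m$ satisfies $1\le m-r+1\le J$. Then $\nu$ is injective on $\mathcal R(\prod_i(\xi_i-x)^{m_i})$ for all $(\xi_1,\ldots,\xi_k)$ outside a proper analytic subset of $(\mathbb C\setminus[-1,1])^k$.*

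*Proof.* Use the basis $x^l/D$ of $\mathcal R(D)$. The minors of the matrix of $\nu$ are holomorphic on a connected set, so it suffices to find one point of injectivity. We take all $\xi_i$ equal to $\xi$. The space is then

$$\Pi\oplus\operatorname{span}\{(\xi-x)^{-l}:s\le l\le m\}.$$

By (B-4), $\nu$ is injective on $\Pi$. It remains to show that $b,b',\ldots,b^{(m-s)}$ are independent at some point. Their number is at most $\dim E$, so it is enough that the Wronskian of the coordinates of $b$ is not identically zero.

Otherwise these holomorphic coordinates are linearly dependent. Some nontrivial combination $H$ of the polynomials $H_{2^{j-1}}$ then satisfies $\langle H(\xi-x)^{-s}\rangle=0$ for all $\xi$. Expanding at $\xi=\infty$ gives $\langle Hx^l\rangle=0$ for all $l$, so $H=0$. This is impossible because the $H_n$ have distinct degrees. $\square$

*Proof of Proposition 2.1.* The condition $J\ge d$ is clearly necessary. If $q\ge p+4$, then $(M+tUP,P)$ is an admissible pair for small $t$. Its density is $f+tU$, whose WV does not depend on $t$. This proves the negative statements.

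Now let $q\le p+3$ and $J\ge d$. The case $p=0$ is (B-4). For $p\ge1$, suppose that $\deg P=p$ and that $M$ and $P$ are coprime. The differential of $M/P$ is $(\dot MP-M\dot P)/P^2$, with $\dot P(0)=0$. If it vanishes, then $P$ divides $\dot P$, so $\dot P=0$ and $\dot M=0$. After complexification its image is therefore the whole $d$-dimensional space $\mathcal R(P^2)$.

By Lemma B.1, the Jacobian has rank $d$ at $M=1$, $P=(1-x/\xi)^p$ for some real $\xi>1$. By analyticity it has rank $d$ almost everywhere. $\square$

### B.3. Proof of Proposition 2.2

The proof of part (a) reduces the problem to a single pole, which is treated by the following lemma.

**Lemma B.2.** *Assume that $-1\le r\le1$ and $J\ge5$, or that $r\ge2$ and $J\ge r+3$. Outside a finite set of values of $\xi$, the line spanned by $b(\xi)$ determines $\xi$.*

*Proof.* By (B-3), $b$ is a rational function of $\lambda$, which we extend to the Riemann sphere. We find two ratios $y_1,y_2$ of linear functionals of $b$, and a point $\lambda_0$, such that:

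- the orders $(a_1,a_2)$ of $y_1,y_2$ at $\lambda_0$ are coprime;
- no other point has orders $(ea_1,ea_2)$ with $e$ a positive integer.

This is enough. By Lüroth's theorem, $\mathbb C(y_1,y_2)=\mathbb C(t)$ for some rational function $t(\lambda)$. The first property makes $t$ unramified at $\lambda_0$, and the second shows that it takes the value $t(\lambda_0)$ nowhere else. Hence $t$ has degree one, and $\lambda$ is a rational function of $y_1$ and $y_2$.

*Case $-1\le r\le1$.* By (B-2), the functionals $L_1,L_2,L_4$ vanish on $\Pi$, and they use only five scales. Since

$$\frac1{\xi-x}=\frac1{\xi-1}\Big(1-\frac{1-x}{\xi-x}\Big),\tag{B-5}$$

we have

$$L_n(b)=-\frac{R(\lambda^n)}{w(\xi-1)},\qquad R(z)=z^8-7z^4+14z^2-8z .$$

Take $y_1=R(\lambda^2)/R(\lambda)$ and $y_2=R(\lambda^4)/R(\lambda)$. Their orders are $(1,3)$ at $\lambda_0=0$ and are negative at infinity.

The only zero of $R$ of multiplicity at least three is $z=1$, and its multiplicity is exactly three. Indeed, the equations $(z\,d/dz)^lR=0$ for $l=0,1,2$ form a Vandermonde system that forces $z^8=z^4=z^2=z$. The zero at $0$ is simple, and the equation for $l=3$ fails at $1$.

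A point $\lambda\ne0,\infty$ with orders $(e,3e)$ must therefore satisfy $\lambda^4=1$, $R(\lambda)\ne0$ and $e=1$. Then $R$ would have a simple zero at $\lambda^2=\pm1$. This is false, since the zero at $1$ is triple and $R(-1)=16$.

*Case $r\ge2$.* Here $E=\mathbb C^J$. We have $\langle H_n/(\xi-x)\rangle=H_n(\xi)/w-\pi_n(\xi)$, where $\pi_n$ is a polynomial and $\pi_1$ is constant. Differentiating $r-1$ times in $\xi$ gives

$$B_n(\lambda):=\langle H_n(\xi-x)^{-r}\rangle=Q_n(\xi)\,w^{1-2r}+\tilde\pi_n(\xi),$$

with polynomials $Q_n$ and $\tilde\pi_n$, and with $\tilde\pi_1=0$.

Since $\langle H_n\rangle>0$, every $B_n$ has a zero of order exactly $r$ at $\lambda=0$. This forces $\deg Q_1=r-1$. Consequently $B_n/B_1$ is regular at $0$, and its poles in $\mathbb C\setminus\{0\}$ have order at most $2(r-1)$.

The substitution $\lambda\mapsto1/\lambda$ fixes $\xi$ and changes the sign of $w$. Thus $B_1$ has a zero of order $r$ at infinity. Moreover, $B_n(1/\lambda)-B_n(\lambda)$ is a nonzero multiple of the $(r-1)$th derivative of $H_n(\xi)/w$ with respect to $\xi$. If $2n-2\ge r-1$, this derivative has exact order $\xi^{2n-1-r}$. Hence $B_n/B_1$ has a pole of order $2n-1$ at infinity.

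Take these ratios for $n=2^{J-2}$ and $n=2^{J-1}$, with $\lambda_0=\infty$. The pole orders $2^{J-1}-1$ and $2^J-1$ are coprime and exceed $2(r-1)$, so both properties hold. $\square$

*Proof of Proposition 2.2(a).* We use three standard facts about semialgebraic sets (Bochnak et al., 1998). Such a set has measure zero if its interior is empty. A semialgebraic surjection has a semialgebraic section. A semialgebraic map on an open set is analytic on a dense open subset.

The set of pairs $(\theta,\tilde\theta)$ that give $J$-aliases is semialgebraic. If (I2) fails, there is therefore an analytic map $S:\theta\mapsto\tilde\theta$ on an open set such that $f=f_\theta$ and $\tilde f=f_{\tilde\theta}$ are always $J$-aliases. By Proposition 2.1 we may assume that the Jacobian of $\nu$ has rank $d$ on this set. Differentiating $\nu(f)=\nu(\tilde f)$ then shows that $S$ is a local diffeomorphism. By shrinking the domain, both $\theta$ and $\tilde\theta$ can thus be made to avoid any given closed nowhere dense set. In particular, both densities have $p$ simple poles.

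Suppose first that $(p,q)$ is $(1,0)$ or $(1,1)$, so that $\lambda$ is real. By (B-1), (B-3) and (B-5),

$$\frac{A_4-2A_2}{A_2-2A_1}=\frac{(1+\lambda)^3(3+\lambda^2)}{3+\lambda}.$$

This is strictly increasing on $(-1,1)$, so $f$ and $\tilde f$ have the same pole. Lemma B.1 then gives $f=\tilde f$, a contradiction.

For all other orders, the assumptions of Lemma B.2 hold. After rescaling the numerators, write

$$f=\frac MP,\quad P=\prod_{i=1}^p(\xi_i-x),\qquad\tilde f=\frac{\tilde M}{\tilde P},\quad\tilde P=\prod_{i=1}^p(\eta_i-x).$$

Extend $S$ to a biholomorphism $(\xi,M)\mapsto(\eta,\tilde M)$ on a connected complex neighborhood, where $\nu(f)=\nu(\tilde f)$ still holds. By the identity theorem, a contradiction follows if $f=\tilde f$ on some nonempty open subset. We may therefore restrict to a small polydisc on which the finitely many instances of Lemma B.1 used below hold at both $\xi$ and $\eta$.

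*Step 1: each $\eta_i$ depends on a single $\xi_i$.* The differential of $(\xi,M)\mapsto\nu(f)$ has image $\mathcal T=\nu(\mathcal R(P^2))$. All second partial derivatives of $f$ lie in $\mathcal R(P^2)$, except

$$\frac{\partial^2f}{\partial\xi_i^2}\equiv\frac{2M(\xi_i)}{P\,(\xi_i-x)^2}\pmod{\mathcal R(P^2)}.$$

Let $v_i$ be the class of $\nu\big(1/(P(\xi_i-x)^2)\big)$ in $\mathbb C^J/\mathcal T$. It depends only on $\xi$. Lemma B.1 applied to $\mathcal R(P^2(\xi_i-x))$, which has dimension $d+1\le J$, shows that $v_i\ne0$. If $q=0$, then $J\ge d+2$, and the same lemma applied to $\mathcal R(P^2(\xi_i-x)(\xi_k-x))$ shows that $v_i$ and $v_k$ are independent for $i\ne k$.

By the chain rule, the second differential modulo $\mathcal T$ does not depend on the parametrization. With $\tilde v_i$ defined in the same way from $\eta$, this gives

$$\sum_iM(\xi_i)\,v_i\,(d\xi_i)^2=\sum_i\tilde M(\eta_i)\,\tilde v_i\,(d\eta_i)^2.\tag{B-6}$$

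The kernels of the two associated bilinear forms are $\bigcap_i\ker d\xi_i$ and $\bigcap_i\ker d\eta_i$. Since they coincide, $\eta$ depends only on $\xi$, and the map $\xi\mapsto\eta$ is locally invertible.

Fix $\xi$. Apply arbitrary linear functionals on $\mathbb C^J/\mathcal T$ to (B-6), let $M$ vary, and take the linear span. The result is a space $\mathcal Q$ of quadratic forms on $\mathbb C^p$, all diagonal in both the basis $(d\xi_i)$ and the basis $(d\eta_i)$.

The coefficients of the $(d\xi_i)^2$ are nonzero linear functionals on $\mathcal Q$, and no two are proportional. For $q\ge1$ this holds because $M(\xi_i)/M(\xi_k)$ varies with $M$. For $q=0$ it holds because $v_i$ and $v_k$ are independent. Hence, for generic $G_1,G_2\in\mathcal Q$, the form $G_1$ is nondegenerate and $G_1^{-1}G_2$ has simple eigenvalues. Its eigenlines are the coordinate axes of both bases. After relabeling, $\eta_i$ is therefore a function of $\xi_i$ alone, with nonzero derivative.

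*Step 2: reduction to one pole.* Letting $M$ vary with $\xi$ fixed, and comparing dimensions, gives $\nu(\mathcal R(P))=\nu(\mathcal R(\tilde P))$. Thus

$$\nu(x^l/\tilde P)=\nu(M_l/P),\qquad0\le l\le q,$$

where the polynomials $M_l$ have degree at most $q$ and depend holomorphically on $\xi$.

Differentiate these identities up to $s-1$ times in $\xi_1$. The right sides remain in $\nu(\mathcal R(P(\xi_1-x)^{s-1}))$. By Step 1, the left sides span $\nu(\mathcal R(\tilde P(\eta_1-x)^{s-1}))$. In particular,

$$\nu((\eta_1-x)^{-s})=\nu(u)\qquad\text{for some }u\in\mathcal R(P(\xi_1-x)^{s-1}).$$

For $i\ge2$, move $\xi_i$ to a nearby value $\xi_i^*\ne\xi_i$. The left side does not change, so the new function $u^*$ satisfies $\nu(u-u^*)=0$. The difference $u-u^*$ lies in $\mathcal R(P(\xi_1-x)^{s-1}(\xi_i^*-x))$, a space of dimension $q+s+1\le J$. By Lemma B.1, $\nu$ is injective on this space when $\xi_i^*=\xi_i$, and hence also for nearby $\xi_i^*$. So $u=u^*$, and $u$ has no pole at $\xi_i$.

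It follows that $u\in\Pi\oplus\mathbb C(\xi_1-x)^{-s}$. In other words, $b(\eta_1)$ is proportional to $b(\xi_1)$.

*Step 3: conclusion.* Lemma B.2 gives $\eta_1=\xi_1$, and the same argument applies to every index. Thus $P=\tilde P$. Since $\nu$ is injective on $\mathcal R(P)$, we obtain $f=\tilde f$, the required contradiction. $\square$

*Proof of Proposition 2.2(b).* For real $\xi$ with $|\xi|>1$, let

$$h_\xi=\frac{x}{\xi^2-x^2},\qquad\kappa(\xi)=\hat h_\xi(1)=\frac{|\xi|}{\sqrt{\xi^2-1}}-1 .$$

The function $(1-x)(h_\xi-2\kappa(\xi)x)$ is null. It has simple poles at $\pm\xi$ and a polynomial part of degree two.

Suppose that $\deg P=p$, that $\xi$ is a simple real zero of $P$, and that $f=M/P$ has polar part $c/(\xi-x)$ there. Put

$$\tilde f=f-\frac{2c}{1-\xi}(1-x)\big(h_\xi-2\kappa(\xi)x\big).$$

The pole at $\xi$ cancels. Hence $\tilde f$ can be written with the positive denominator $P(x)(\xi+x)/(\xi-x)$ and, since $q\ge p+2$, with a numerator of degree at most $q$.

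Choose a pair $(M,P)$ with $M(\xi)=0$, so that $c=0$ and $\tilde f=f>0$. Then $\tilde f$ remains positive for all nearby pairs. Those with $c\ne0$ form a nonempty open set on which $\tilde f$ is an alias of $f$. $\square$

Example (2.1) is this construction for $f=(3/4)/(5/4+x)$. It gives

$$\tilde f=f+\tfrac{16}9(1-x)\sum_{n=3,5,7,\ldots}2^{-n}T_n ,$$

which is positive because $|\tilde f-f|\le\frac8{27}(1-x)\le f/2$.

### B.4. Proof of Proposition 2.3

*(a)* The difference of two elements of $\mathcal F_{p,q}$ has the form $Q/D$, with $\deg Q\le3$ and $D=|a(e^{i\omega})|^2$, where $a$ is the product of the two autoregressive polynomials.

Suppose that any function of this form is null. By Lemma 2.1, $Q=(1-x)Q_1$, and $h=Q_1/D$ is orthogonal to $T_0,T_1,T_2$. Since $\deg Q_1\le2$, we get $\langle Q_1^2/D\rangle=\langle Q_1h\rangle=0$. Hence $Q=0$.

By Appendix B.1, each equation $\nu_j^2(Q/D)=0$ is equivalent to a polynomial equation in the coefficients of $Q$ and $a$. By Hilbert's basis theorem, the first $J_0$ of these equations imply all the others, for some finite $J_0$. For $J\ge J_0$, the linear map $Q\mapsto\nu(Q/D)$ is therefore injective for every $a$. Its smallest singular value is continuous in $a$, and so is bounded below on compact sets. This proves (I4), which implies (I3).

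*(b)* The classes $\mathcal F_{p,q}$ increase with $p$ and $q$. It is therefore enough to treat the orders $(0,4)$, $(1,3)$, $(2,2)$, $(3,1)$ and $(7,0)$. The first two are covered by Propositions 2.1 and 2.2(b). For $\alpha>1$, define

$$g_\alpha=1-(1-x)h_\alpha=\frac{\alpha-1}{2(\alpha-x)}+\frac{\alpha+1}{2(\alpha+x)} .$$

This is the spectral density of a sum of two AR(1) processes with opposite coefficients.

*Order (2,2).* For $0<t<1$, the WV of $1-t+tg_\alpha$ depends only on $t\kappa(\alpha)$, by (B-1). The choices $(t,\alpha)=(1/4,5/4)$ and $(2/3,5/3)$ both give $t\kappa(\alpha)=1/6$. They are the two models in (3.1). Likewise, the WV of $tg_\alpha+(1-t)g_\beta$ depends only on $t\kappa(\alpha)+(1-t)\kappa(\beta)$. This gives the family of sums of four AR(1) processes mentioned in Section 3.1.

*Order (3,1).* Take $\alpha^2=81/65$, $\beta=5/3$ and $\gamma^2=9/5$, for which $\kappa$ equals $5/4$, $1/4$ and $1/2$ respectively. Set

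$$f=\frac23\Big(g_\alpha+\frac1{\beta-x}\Big),\qquad\tilde f=\frac83\Big(g_\gamma-\frac1{\beta+x}\Big).$$

Direct computation gives

$$f-\tilde f=(1-x)h,\qquad h=\tfrac83h_\gamma-\tfrac23h_\alpha-2h_\beta .$$

Here $h$ is odd and nonzero, and $\hat h(1)=\frac43-\frac56-\frac12=0$. So the difference is null.

Both functions have positive cubic denominators and are $O(x^{-2})$ at infinity, so their numerators have degree at most one. Clearly $f>0$. Also $\tilde f(1)=5/3$ and $\tilde f(-1)=16/3$, so $\tilde f>0$. Both therefore belong to $\mathcal F_{3,1}$.

*Order (7,0).* For $0\le c\le1$, let $G=(x^3-cx)/2$ and

$$P=(1+G)(1-xG),\qquad\tilde P=(1-G)(1+xG).$$

These polynomials have degree seven and are positive on $[-1,1]$. We have

$$\frac1P-\frac1{\tilde P}=(1-x)h,\qquad h=\frac{-2G}{(1-G^2)(1-x^2G^2)} .$$

The function $h$ is odd and nonzero. The coefficient $\hat h(1)$ is negative at $c=0$ and positive at $c=1$, so it vanishes for some $c$. This gives a pair of aliases.

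*(c)* For small $t$, the AR(4) densities $1/(1-tU)$ and $1/(1+tU)$ differ by $2tU+O(t^3)$. Since $U$ is null, their wavelet variances differ by $O(t^3)$. Their parameters converge to those of white noise as $t\to0$, so (I4) fails. $\square$

### B.5. Proof of Corollary 2.1

*(a)* For almost every $\theta_0$, the equation $\nu(f_\theta)=\nu(f_{\theta_0})$ has the unique solution $\theta_0$, and the Jacobian there has full rank. The standard theory of minimum distance estimators applies (Newey and McFadden, 1994).

*(b)* By the definition of $\hat\theta$,

$$\|\nu(f_{\hat\theta})-\nu(f_{\theta_0})\|_\Omega\le2\|\hat\nu-\nu(f_{\theta_0})\|_\Omega=O_p(N^{-1/2}),\tag{B-7}$$

and (I4) concludes.

*(c)* Near white noise, the AR(4) densities can be written uniquely as $f=1/(1-G)$ with

$$G=tU-\tfrac12t^2(1-x)^2+g,\qquad\deg g\le3 .$$

Use $\zeta=(g,t^3)$ as the parameter. Expanding the geometric series gives

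$$f-1=tU+\tfrac12t^2(1-x)^2T_6+g+t^3Z+o(\|\zeta\|),\qquad Z=\tfrac14(1-x)^3(T_9-T_3).$$

The first two terms are null, because $T_3$ and $(1-x)T_6$ involve only the frequencies $3,5,6,7$. Hence

$$\nu(f)-\nu(1)=\Lambda\zeta+o(\|\zeta\|),\qquad\Lambda(g,\tau)=\nu(g+\tau Z).$$

By (B-2), $L_4$ vanishes on polynomials of degree at most three. For $h=Z/(1-x)$ we have $\hat h(4)=1/8$, $\hat h(8)=-1/8$ and $\hat h(16)=\hat h(32)=0$, so $L_4(Z)=-11/4$. Together with (B-4), this shows that $\Lambda$ is injective.

For small $K$, (B-7) now gives $\hat\zeta=O_p(N^{-1/2})$. On balls of radius $O(N^{-1/2})$, $N$ times the objective differs from its linearized version by $o_p(1)$ uniformly. Therefore

$$\sqrt N\hat\zeta=(\Lambda^T\Omega\Lambda)^{-1}\Lambda^T\Omega\,\sqrt N(\hat\nu-\nu(1))+o_p(1),$$

and $\sqrt N\,\hat t^{\,3}$ has a nondegenerate centered normal limit.

To first order, $G=\sigma^2-1+2\sum_k\phi_kT_k$, while $U=T_3-(T_2+T_4)/2$. Hence $\hat\phi=(\hat t/4)(0,-1,2,-1)+O_p(N^{-1/3})$, which proves the claim.

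*(d)* Under either alias $f$, the components of $\sqrt N(\hat\nu-\nu(f))$ lie in the second Wiener chaos. By Bartlett's formula, their limiting covariances are $2\cdot4^{-j-k}\langle H_{2^{j-1}}H_{2^{k-1}}f^2\rangle$, and these form a nonsingular Gram matrix.

Random vectors whose components lie in fixed Wiener chaoses, and which converge in law to a nondegenerate normal vector, also converge in total variation (Nourdin and Poly, 2013). The centering $\nu(f)$ is the same under both aliases, and the two limit laws are mutually absolutely continuous. The total variation distance between the two laws of $\hat\nu$ therefore has a limit smaller than one. No test based on $\hat\nu$ can then separate the aliases consistently, and so no estimator can. $\square$

### B.6. Proof of Proposition 3.1

We use the Skolem–Mahler–Lech theorem (Lech, 1953): up to a finite set, the positive integer zeros of a complex exponential polynomial form a union of residue classes modulo some integer.

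*Sufficiency.* Let $\Delta=c+(1-x)h$ be a difference of two elements of $\mathcal S_k$, with $A_n(\Delta)=0$ for $n\in\mathcal N$. The polynomial part of $h$ has degree at most $k-1$. By (B-1) and (B-3), $A_n(\Delta)$ is an exponential polynomial for $n\ge\max(k,1)$.

Its zeros meet every arithmetic progression. By the theorem it vanishes for all large $n$, and hence for all $n\ge\max(k,1)$. Since $\mathcal N$ contains the smaller integers, every $A_n(\Delta)$ vanishes. It follows that $V_n=\sum_{l\ge0}4^{-l-1}A_{2^ln}=0$ for all $n$, and (B-1) gives $\Delta=0$.

*Necessity.* If $\mathcal N$ omits a positive integer $n_0<k$, let $e(n)$ be the indicator of $n=n_0$. If instead it misses a progression $a,a+m,a+2m,\ldots$, replace $m$ by $2am$ and let $e(n)=2^{-n}\mathbf 1\{n\equiv a\bmod m\}$.

In both cases $e$ vanishes on $\mathcal N$ and on all multiples of $2^{v+1}$, for some $v$. Define $h$ by

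$$\hat h(n)=\sum_{l=0}^v4^{-l}e(2^ln),\qquad n\ge0 .$$

Then $\hat h(0)=0$, and (B-1) gives $A_n((1-x)h)=-4e(n)$.

In the first case $h$ is a polynomial of degree $n_0$. In the second, $\hat h$ is a combination of decaying geometric sequences. By (B-3), $h$ is then a real rational function that vanishes at infinity and has no pole in $[-1,1]$. In either case, for small $t\ne0$, the densities $1$ and $1+t(1-x)h$ are distinct elements of $\mathcal S_k$ with the same $A_n$ for all $n\in\mathcal N$.

*The sequence $n_j=2^j+j$.* We show by induction on $m$ that it visits every residue class modulo $m$ infinitely often. This is trivial for $m=1$. For $m>1$, the sequence $2^j$ modulo $m$ has an eventual period $\ell<m$. Given $a$, the induction hypothesis provides arbitrarily large $j$ with $n_j\equiv a$ modulo $\gcd(\ell,m)$. Since $n_{j+i\ell}\equiv n_j+i\ell\pmod m$, some $i\ge0$ gives $n_{j+i\ell}\equiv a\pmod m$. $\square$
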